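# Escaping Saddle Points on Manifolds with Near-Optimal Numbers of Stochastic Gradients and Retractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a first-order method that finds an $(\epsilon,\delta)$-second-order critical point on a Riemannian manifold with $\widetilde{\mathcal O}\big(n+\min\{\sqrt n\,\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}+\min\{\delta^{-5},n^{3/4}\delta^{-7/2}\}\big)$ stochastic gradients for finite sums and $\widetilde{\mathcal O}(\epsilon^{-3}+\delta^{-5})$ online. Both bounds improve those of Han and Gao (2020), under weaker noise assumptions. All queries are made at only $\widetilde{\mathcal O}(\epsilon^{-7/4}+\delta^{-7/2})$ points, each costing one retraction. For $\delta\asymp\sqrt\epsilon$, the finite-sum query count and the retraction count match known lower bounds simultaneously. The sampling terms depend on the variance of the Hessians rather than their size, which is a gain even in Euclidean space. With the exponential map, the same rates hold on every complete manifold, with no dependence on curvature or injectivity radius.

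## 1 Introduction

We study the problem
$$
\min_{x\in\mathcal M}F(x):=\begin{cases}\frac1n\sum_{i=1}^nf_i(x),&\text{finite-sum},\\ \mathbb E_i[f_i(x)],&\text{online},\end{cases}
$$
where $\mathcal M$ is a $d$-dimensional Riemannian manifold and the $f_i$ need not be convex. Online, we put $n=\infty$. A small gradient does not distinguish a minimizer from a saddle point. We therefore seek a point whose gradient has norm at most $\epsilon$ and whose Hessian has no eigenvalue below $-\delta$.

Random perturbations let gradient descent find such points (Jin et al., 2017). Criscitiello and Boumal (2019, 2020) carried this idea and its accelerated form to manifolds, as PRGD and PRAGD. Han and Gao (2020), building on Li (2019), added variance reduction. Their method PRSRG needs $\widetilde{\mathcal O}(\sqrt n\epsilon^{-2}+\sqrt n\delta^{-4}+n\delta^{-3})$ queries for finite sums, and $\widetilde{\mathcal O}(\epsilon^{-7/2})$ online when $\delta\asymp\sqrt\epsilon$. We know of no better published stochastic first-order guarantee on manifolds.

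The Euclidean theory has since advanced. For finite sums and $\delta\asymp\sqrt\epsilon$, Zhou (2026) obtained the near-optimal rate $n+\min\{\sqrt n\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}$. Online, Wu et al. obtained $\epsilon^{-3}+\delta^{-5}$ (see Chen et al., 2026, Table 1). Both use Hessian-vector products.

Two obstacles arise on a manifold. First, the online rate relies on randomly signed steps forming a martingale. This fails in curved space: on the hyperbolic plane, a symmetric random walk escapes at linear speed. Second, every new query point costs a retraction, often a matrix factorization. Replacing single-sample Hessian-vector products by gradient differences would spend about one retraction per sample.

We address both with an accelerated Riemannian recursive gradient method (ARRG). Our contributions are as follows.

- **Fewer queries.** ARRG improves both complexity theorems of Han and Gao, with the same conditions on the retraction. The key is a new displacement bound for randomly signed steps, which uses only the singular values of the differentiated retraction.
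- **Fewer retractions at the same time.** ARRG uses $\widetilde{\mathcal O}(\epsilon^{-7/4}+\delta^{-7/2})$ retractions, whatever the sample size or noise. For $\delta\asymp\sqrt\epsilon$, even exact gradients cannot do better.
- **Sharper dependence on the noise.** The sampling terms involve a Hessian variance parameter $\tau$ in place of the smoothness constant $L$. This improves on Zhou (2026) in $\mathbb R^d$ when $\tau\ll L$.
- **No cost for curvature.** Under intrinsic Lipschitz conditions, the bounds contain no geometric constant.

We do not claim the Euclidean query exponents for $\tau=L$ as new.

## 2 Other related work

Fang et al. (2018), Zhou, Xu and Gu (2018) and Arjevani et al. (2020) combine variance reduction with negative curvature search. Xu, Jin and Yang (2018) and Allen-Zhu and Li (2018) implement that search with gradient differences and step along the result with a random sign. We use both devices.

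Our gradient estimator is the binary-ancestor estimator of Chen et al. (2026). They attribute to Wu et al. both dyadic tracking and the idea of charging signed steps by their squared length. Zhou (2026) refreshes his estimator according to path length. Lemma 3 is the ingredient we add to make this accounting work on manifolds.

Alternating curvature steps with regularized Newton steps follows Agarwal et al. (2017) and Carmon et al. (2018). Our subroutines combine Nesterov's (2004) scheme, proximal acceleration (Lin et al., 2015) and shift-and-invert (Garber et al., 2016). P. Xu et al. (2018) showed that mini-batching can preserve the accelerated iteration count in eigenvector problems.

On manifolds, Zhou, Yuan and Feng (2018) analyse recursive gradients for first-order stationarity. Zhang and Davanloo Tajbakhsh (2020) and Gutman and Lobo (2026) obtain second-order guarantees from Hessians or higher derivatives.

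**Table 1.** Costs up to logarithms and problem constants. Rows marked † have $\delta\asymp\sqrt\epsilon$. Retraction counts of earlier methods are their iteration counts.

| Setting | Method | Queries | Retractions |
|---|---|---|---|
| Finite-sum | PRGD† | $n\epsilon^{-2}$ | $\epsilon^{-2}$ |
| | PRAGD† | $n\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |
| | PRSRG | $\sqrt n\epsilon^{-2}+\sqrt n\delta^{-4}+n\delta^{-3}$ | $\epsilon^{-2}+\delta^{-4}$ |
| | Zhou†, $\mathbb R^d$ only | $n+\min\{\sqrt n\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}$ | — |
| | **ARRG** | $n+\min\{\sqrt n\epsilon^{-2},n^{3/4}\epsilon^{-7/4}\}+\min\{\delta^{-5},n^{3/4}\delta^{-7/2}\}$ | $\epsilon^{-7/4}+\delta^{-7/2}$ |
| Online | PRSRG, $\delta\gtrsim\sqrt\epsilon$ | $\epsilon^{-3}+\epsilon^{-2}\delta^{-3}+\epsilon^{-1}\delta^{-4}$ | $\epsilon^{-2}+\delta^{-4}$ |
| | Wu et al., $\mathbb R^d$ only | $\epsilon^{-3}+\delta^{-5}$ | — |
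| | **ARRG** | $\epsilon^{-3}+\delta^{-5}$ | $\epsilon^{-7/4}+\delta^{-7/2}$ |

## 3 Preliminaries

See Boumal (2023) for background. Let $R_x:T_x\mathcal M\to\mathcal M$ be a smooth retraction, and write $T_u=\mathrm DR_x(u)$. The pullbacks are $\hat F_x=F\circ R_x$ and $\hat f_{i,x}=f_i\circ R_x$. By the chain rule, $\nabla\hat f_{i,x}(u)=T_u^*\operatorname{grad}f_i(R_x(u))$. All functions are $C^2$, and differentiation commutes with $\mathbb E_i$.

A *query* returns one $\operatorname{grad}f_i(x)$, and a sampled index may be queried at two points. Arithmetic is exact.

**Notation.** $\mathbb B_x(s)$ is the closed ball of radius $s$ about $0\in T_x\mathcal M$. We write $\operatorname{Var}(X_i)=\mathbb E_i\|X_i-\mathbb E_iX_i\|^2$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. When $x$ is clear, $H=\operatorname{Hess}F(x)$ and $H_i=\operatorname{Hess}f_i(x)$. The symbol $\widetilde{\mathcal O}$ hides absolute constants and logarithms of $d$, the problem parameters and the inverse failure probability.

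### 3.1 Assumptions

**Assumption 1 (Bounded gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** There are $L,\rho,\tau>0$ and $D\in(0,\infty]$ such that, for all $x$ and all $u,v\in\mathbb B_x(D)$:

- (a) $\|\nabla^2\hat F_x(0)\|\le L$ and $\|\nabla^2\hat F_x(u)-\nabla^2\hat F_x(0)\|\le\rho\|u\|$;
- (b) $\operatorname{Var}\big(\nabla\hat f_{i,x}(u)-\nabla\hat f_{i,x}(v)\big)\le\tau^2\|u-v\|^2$;
- (c) every $f_i$ satisfies (a) with some known finite constants $L',\rho'$.

The constants $L',\rho'$ only determine a finite-difference step and enter none of our bounds. Part (c) is unnecessary if Hessian-vector products can be queried. The componentwise assumptions of Han and Gao imply Assumption 2 with their $L,\rho,D$ and with $\tau=L$.

**Assumption 3 (Second-order retraction).** Each curve $t\mapsto R_x(tu)$ has zero acceleration at $t=0$. Hence $\nabla^2\hat F_x(0)=H$ and $\nabla^2\hat f_{i,x}(0)=H_i$.

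**Assumption 4 (Distortion).** For all $x$ and $u\in\mathbb B_x(D)$, the singular values of $T_u$ lie within $\|u\|/(2D)$ of $1$.

Han and Gao work on a ball of radius $D\le1/(2c_0)$ on which $T_u$ is within $c_0\|u\|$ of an isometric vector transport. This implies Assumption 4.

The next assumption is needed only online. It relaxes their almost-sure bound to a second moment.

**Assumption 5 (Bounded variance).** $\operatorname{Var}(\operatorname{grad}f_i(x))\le\sigma^2$ for all $x$.

For the curvature-free result, the following replaces Assumptions 2–4, and we put $D=\infty$. Here $P_u$ is parallel transport along $t\mapsto\mathrm{Exp}_x(tu)$, $t\in[0,1]$.

**Assumption 6 (Intrinsic smoothness).** $\mathcal M$ is complete and $R=\mathrm{Exp}$. For all $i,x,u$, we have $\|H\|\le L$, $\|H_i\|\le L'$, $\operatorname{Var}(H_iu)\le\tau^2\|u\|^2$ and
$$\|P_u^{-1}\operatorname{Hess}f_i(\mathrm{Exp}_x(u))P_u-H_i\|\le\rho\|u\|.$$

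**Definition 1.** A point $x$ is an *$(\epsilon,\delta)$-second-order critical point* if $\|\operatorname{grad}F(x)\|\le\epsilon$ and $\operatorname{Hess}F(x)\succeq-\delta I$.

## 4 Algorithm

Set $B=n$ for finite sums and $B=\sigma^2/\epsilon^2$ online. For a failure probability $\vartheta\in(0,1)$, let
$$
\mu=\sqrt{\rho\epsilon},\quad\gamma=\min\{\mu,\delta\},\quad q=\frac{\mu}{1000\rho},\quad r=\frac{\delta}{1000\rho},\quad N=\frac{\Delta\rho^2}{\gamma^3},
$$
$$
\mathscr T=\lceil2\cdot10^8N\rceil,\quad p=\Big(\frac{\vartheta\gamma}{\mathscr TL}\Big)^3,\quad c_1=80\sqrt{\log(1/p)},\quad\varsigma=\frac{\epsilon}{2000(2+\log_2\mathscr T)}.
$$
We have not optimized the constants.

Algorithm 1 calls $\mathsf{Curv}$ to search for negative curvature and $\mathsf{Solve}$ to solve a shifted Newton system. Both use only gradient queries, and Lemma 1 specifies them. Every sign $\pm$ is a fresh fair coin.

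> **Algorithm 1 (one run of ARRG).** For $t=0,\dots,\mathscr T-1$:
> 1. Compute $g_t=\mathsf{Track}(t)$.
> 2. *Saddle step.* If $\|g_t\|\le\epsilon/2$, call $\mathsf{Curv}(x_t,\delta)$. If it finds a direction $v$, set $u_t=\pm rv$. Otherwise **return** $x_t$.
> 3. *Large-gradient step.* If $\|g_t\|>\epsilon/2$, call $\mathsf{Curv}(x_t,\mu)$. If it finds a direction $v$, set $u_t=\pm qv$. Otherwise compute $u=\mathsf{Solve}(x_t,\mu,\lambda,-g_t)$ for $\lambda=4\mu,8\mu,\dots$ until $\lambda\|u\|\ge\epsilon/250$, and set $u_t=\min\{1,q/\|u\|\}u$.
> 4. Set $x_{t+1}=R_{x_t}(u_t)$.

The gradient estimator works in *epochs*. An epoch beginning at time $t_0$ has anchor $a=x_{t_0}$. Gradients are compared in $T_a\mathcal M$ through linear maps $\Pi_t:T_{x_t}\mathcal M\to T_a\mathcal M$.

- Under Assumptions 2–4, lift the curves $s\mapsto R_{x_t}(su_t)$, $s\in[0,1]$, continuously through $R_a$, starting from $w_{t_0}=0$ (Lemma 7). This gives coordinates $w_t$ with $R_a(w_t)=x_t$. Put $\Pi_t=\mathrm DR_a(w_t)^*$ and $\omega=(r/D)^{1/3}$.
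- Under Assumption 6, let $\Pi_t$ be parallel transport back along the trajectory, and put $\omega=\rho r/\tau$.

Write $\phi_i(t)=\Pi_t\operatorname{grad}f_i(x_t)$. Suppose the steps with indices in $[t',t)$ consist of $k$ saddle steps and of large-gradient steps with total length $\ell$. Define their *span* by
$$S(t',t)=\ell+\omega rk+r\sqrt k.$$
Let $S_0=\sqrt B\epsilon/(2c_1\tau)$ if $\gamma\sqrt B\ge\tau$, and $S_0=0$ otherwise. The routine $\mathsf{Mean}(X_i,v,\varsigma)$ estimates $\mathbb E_iX_i$ within $\varsigma$, given that $\operatorname{Var}(X_i)\le v^2$ (Lemma 4).

> **Algorithm 2 ($\mathsf{Track}(t)$).**
> 1. If $t=0$ or $S(t_0,t)\ge S_0$, begin an epoch with $t_0\leftarrow t$. Let $\hat\phi_t$ be the full gradient for finite sums, or $\mathsf{Mean}(\operatorname{grad}f_i(x_t),\sigma,\varsigma)$ online.
> 2. Otherwise let $t'=t-2^j$, where $2^j$ is the largest power of two dividing $t-t_0$. Set $\hat\phi_t=\hat\phi_{t'}+\mathsf{Mean}\big(\phi_i(t)-\phi_i(t'),\,c_1\tau S(t',t),\,\varsigma\big)$.
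> 3. Return $\Pi_t^{-1}\hat\phi_t$.

Put $\bar E=\mathscr T$ if $S_0=0$, and otherwise
$$\bar E=1+\frac{10^4\Delta}{\epsilon S_0}+\frac{10\Delta\omega}{\delta rS_0}+\frac{20\Delta}{\delta S_0^2}.$$
A run is abandoned if its loop ends, it needs more than $10\bar E$ epochs, $\lambda>4L$, $\|w_t\|>D/2$, or a subroutine gives up. ARRG then restarts from $x_0$, making at most $\lceil\log_2(2/\vartheta)\rceil$ runs.

ARRG is less simple than PRSRG, since it searches for curvature explicitly. Under Assumptions 2–4, each of its $\widetilde{\mathcal O}(N)$ iterations also needs one local inverse retraction and one linear solve with $\Pi_t$. Neither operation queries the objective.

## 5 Main results

Throughout, the tolerances satisfy
$$\max\{\delta,\sqrt{\rho\epsilon}\}\le\min\{L,\rho D\},\qquad\gamma^3\le\Delta\rho^2.\tag{1}$$
These smallness conditions involve neither $n$ nor $\sigma$. Define
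$$\mathscr R=\Delta\sqrt L\Big(\frac{\rho^{1/4}}{\epsilon^{7/4}}+\frac{\rho^2}{\delta^{7/2}}\Big).$$

**Theorem 1 (Finite-sum complexity).** *Suppose Assumptions 1–4 and (1) hold, and $\sqrt n\,\epsilon\le\tau D$. With probability at least $1-\vartheta$, ARRG returns an $(\epsilon,\delta)$-second-order critical point. It uses $\widetilde{\mathcal O}(\mathscr R)$ retractions and*
$$
\widetilde{\mathcal O}\Big(n+\mathscr R+\Delta\min\Big\{\frac{\tau\sqrt n}{\epsilon^2},\frac{n^{3/4}\tau^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\Big\}+\Delta\rho^2\min\Big\{\frac{\tau^2}{\delta^5},\frac{n^{3/4}\tau^{1/2}}{\delta^{7/2}}\Big\}\Big)
$$
*queries.*

One can always enlarge $\tau$ to ensure $\sqrt n\epsilon\le\tau D$. For $\tau=L$, this is the condition of Han and Gao at their step size $\eta\approx1/L$, up to logarithms.

The quantity $n^{3/4}\delta^{-7/2}$ is the geometric mean of their two $\delta$-terms, so our rate is never worse. For $\delta=\sqrt\epsilon$, it improves $\epsilon^{-7/2}$ to $\epsilon^{-3}$ at $n\asymp\epsilon^{-2}$, and $\epsilon^{-2}$ to $\epsilon^{-7/4}$ at constant $n$. ARRG also identifies the critical point, whereas PRSRG is only guaranteed to visit one.

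To see the effect of $\tau$, take $\mathbb R^d$ with $n=1/\epsilon$ and $\tau=\delta=\sqrt\epsilon$. Theorem 1 gives $\epsilon^{-2}$, against $\epsilon^{-5/2}$ from Zhou (2026).

**Theorem 2 (Online complexity).** *Suppose Assumptions 1–5 and (1) hold, and $\epsilon\le\sigma\le\tau D$. With probability at least $1-\vartheta$, ARRG returns an $(\epsilon,\delta)$-second-order critical point. It uses $\widetilde{\mathcal O}(\mathscr R)$ retractions and*
$$
\widetilde{\mathcal O}\Big(\frac{\sigma^2}{\epsilon^2}+\mathscr R+\frac{\Delta\tau\sigma}{\epsilon^3}+\frac{\Delta\rho^2\tau^2}{\min\{\delta,\sqrt{\rho\epsilon}\}^5}\Big)
$$
*queries.*

Han and Gao's online theorem requires $\delta\ge\sqrt{\rho\epsilon}$. Theorem 2 gives $\widetilde{\mathcal O}(\epsilon^{-3})$ on that entire range and down to $\delta\asymp\epsilon^{3/5}$.

**Theorem 3 (Curvature-free complexity).** *Replace Assumptions 2–4 by Assumption 6. Then Theorems 1 and 2 hold with $D=\infty$, after adding $\widetilde{\mathcal O}\big(\Delta\rho\sqrt B/(\epsilon\delta)\big)$ to the query counts. For fixed $\Delta,L,\rho,\tau,\sigma$, the rates in Table 1 are unchanged.*

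**Optimality.** Let $\mathcal M=\mathbb R^d$ with $d$ large and $\delta=\sqrt{\rho\epsilon}$. Suppose $\epsilon\le cL^2/\rho$ and $\Delta\ge C\epsilon^{3/2}\rho^{-1/2}$, for suitable absolute constants $c,C$.

Zhang et al. (2026, Theorem 3.1) show that every randomized first-order method needs $\Omega(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$ exact gradients. When all $f_i$ coincide, repeated queries at one point reveal nothing more. Thus $\Omega(\mathscr R)$ distinct query points are necessary.

For $\tau\le L$, consider finite sums with $\rho$-Lipschitz $\nabla^2F$ and $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\tau^2\|x-y\|^2$. They satisfy Assumption 2(a,b). On this class, Zhou (2026, Theorems 4 and 5) proves the following lower bounds, even with Hessian-vector products:

- $\Omega(\Delta n^{3/4}\tau^{1/2}\rho^{1/4}\epsilon^{-7/4})$ if $\epsilon\le c\tau^2/(n\rho)$;
- $\Omega(n+\Delta\tau\sqrt n\epsilon^{-2})$ if $\tau^2/(n\rho)\le\epsilon\le\tau^2/\rho$, $n\ge C$ and $\epsilon^2\le c\tau\Delta$.

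Theorem 1 matches these bounds up to logarithms. We prove no lower bound for $\delta\ll\sqrt{\rho\epsilon}$.

## 6 High-level proof ideas

We state the three main lemmas here. They hold in the settings of all three theorems, and the appendices contain their proofs.

### 6.1 Finite-sum setting

For $0<\beta\le L$, let
$$C(\beta)=\sqrt{L/\beta}+\min\big\{\tau^2/\beta^2,\ n^{3/4}\sqrt{\tau/\beta}\big\}.$$

**Lemma 1 (Subroutines).** *There are routines that use $\widetilde{\mathcal O}(C(\beta))$ queries and $\widetilde{\mathcal O}(\sqrt{L/\beta})$ retractions, and meet the following guarantees with probability at least $1-p$.*

- *$\mathsf{Curv}(x,\beta)$ returns a unit vector $v$ with $\langle Hv,v\rangle\le-\beta/2$, or correctly reports that $H\succeq-\beta I$.*
- *If $0\le\lambda\le4L$ and $H+\lambda I\succeq\beta I$, then $\mathsf{Solve}(x,\beta,\lambda,b)$ returns $u$ with $\|(H+\lambda I)u-b\|\le\beta\|u\|$.*

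**Lemma 2 (Descent).** *Suppose $\|g_t-\operatorname{grad}F(x_t)\|\le\epsilon/1000$ and the calls in iteration $t$ meet their guarantees. With decreases averaged over the random sign:*

1. *a returned point is $(\epsilon,\delta)$-second-order critical;*
2. *a saddle step decreases $F$ by at least $\delta r^2/5$;*
3. *a large-gradient step uses only $\lambda\le4L$ and decreases $F$ by at least $\epsilon\|u_t\|/5000$;*
4. *if a large-gradient step has $\|u_t\|<q$, then $\|\operatorname{grad}F(x_{t+1})\|\le\epsilon/4$.*

**Lemma 3 (Variance along the trajectory).** *With probability at least $1-2\mathscr T^2p$, all times $t'<t$ in a common epoch of a run satisfy*
$$\operatorname{Var}\big(\phi_i(t)-\phi_i(t')\big)\le\big(c_1\tau S(t',t)\big)^2.$$
*Under Assumptions 2–4, on the same event, $\|w_t\|\le D/2$ throughout.*

**Large gradient phase.** By Lemma 2, these steps have expected total length $\mathcal O(\Delta/\epsilon)$. Each either has length $q$ or ends the phase. An epoch costs $\widetilde{\mathcal O}(B)$ queries for gradient estimation and covers span $S_0$. Tracking these steps therefore costs about $X=\Delta\tau\sqrt B/\epsilon^2$.

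**Around saddle point phase.** There are $\mathcal O(\Delta\rho^2/\delta^3)$ saddle steps in expectation. When $S_0>0$, the sampling cost of their curvature searches is about $Y=\Delta\rho^2\tau^2/\delta^5$. Charging the estimator for their full length could cost much more than $X+Y$.

Assumption 4 does not bound second derivatives of the chart $R_a$, so we cannot obtain cancellation from a Taylor expansion. However, a chart of radius $s$ distorts lengths by a factor $1+\mathcal O(s/D)$. The parallelogram law then shows that two opposite steps cancel up to $\mathcal O(r\sqrt{s/D})$. Restarting the chart whenever the iterate leaves it costs a further $r^2/s$ per step.

Balancing these two terms leaves a drift of $r(r/D)^{1/3}$ per step. Its tracking cost is $\widetilde{\mathcal O}(X^{2/3}Y^{1/3})$, which is just small enough to be absorbed by $X+Y$.

### 6.2 Online setting

The anchor gradient is now estimated from $\widetilde{\mathcal O}(\sigma^2/\epsilon^2)$ samples. The rest of the analysis applies with $n=\infty$.

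### 6.3 Curvature-free setting

Without a curvature bound, the iterates may move away at full speed even under signed steps. We instead follow the gradient noise, expressed in a parallel frame and viewed as a square-integrable function of $i$. Lipschitz Hessians make this function nearly a martingale, regardless of how far the iterates travel.

## 7 Conclusion

ARRG improves the finite-sum and online guarantees of Han and Gao while using as few retractions, up to logarithms, as an accelerated deterministic method. Its sampling cost adapts to the Hessian variance, and under intrinsic assumptions it does not depend on curvature. We leave open whether the inverse retraction can be avoided under Assumptions 2–4.

## Appendix A. Useful concentration bounds

**Lemma 4 (Median trick; see Hsu and Sabato, 2016).** *If $\operatorname{Var}(X_i)\le v^2$, then $\mathcal O((1+v^2/\varsigma^2)\log(1/p))$ independent samples suffice to estimate $\mathbb E_iX_i$ within $\varsigma$ with probability at least $1-p$.*

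*Proof.* Form $\lceil8\log(1/p)\rceil$ group means, each from $1+\lceil36v^2/\varsigma^2\rceil$ samples. Return one that lies within $2\varsigma/3$ of more than half of them, and give up if there is none.

By Chebyshev's inequality, each group mean is within $\varsigma/3$ of $\mathbb E_iX_i$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority are that close with probability at least $1-p$. An admissible output then exists. Any such output is within $2\varsigma/3$ of a member of that majority. ∎

**Lemma 5 (Pinelis, 1994, Theorem 3.5).** *Let $M_0=0,M_1,\dots,M_k$ be a martingale in a separable Hilbert space with $\|M_j-M_{j-1}\|\le c$. Then $\Pr\{\|M_k\|\ge c\sqrt{2k\log(1/p)}\}\le2p$.*

## Appendix B. Regularity conditions on Riemannian manifold

Fix $x$. Under Assumptions 2–4, put
$$G_i(u)=T_u^*\operatorname{grad}f_i(R_x(u))-\operatorname{grad}f_i(x).$$
Under Assumption 6, use $P_u^{-1}$ in place of $T_u^*$ and set $\rho'=\rho$.

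**Lemma 6 (Taylor bounds).** *For $\|u\|\le D$,*
$$F(R_x(u))\le F(x)+\langle\operatorname{grad}F(x),u\rangle+\tfrac12\langle Hu,u\rangle+\tfrac\rho6\|u\|^3,\tag{2}$$
$$\|\operatorname{grad}F(R_x(u))\|\le2\|\operatorname{grad}F(x)+Hu\|+\rho\|u\|^2,\tag{3}$$
$$\|G_i(u)-H_iu\|\le\tfrac{\rho'}2\|u\|^2,\qquad\max\{\operatorname{Var}(G_i(u)),\operatorname{Var}(H_iu)\}\le\tau^2\|u\|^2.\tag{4}$$

*Proof.* Under Assumptions 2–4, expand the pullbacks at $0$, using $\|T_u^{-1}\|\le2$ for (3). Assumption 2(b) bounds $\operatorname{Var}(G_i(u))$. The limit $G_i(hu)/h\to H_iu$ as $h\to0$ gives the bound on $\operatorname{Var}(H_iu)$.

Under Assumption 6,
$$G_i(u)=\int_0^1P_{su}^{-1}\operatorname{Hess}f_i(\mathrm{Exp}_x(su))P_{su}u\,ds.$$
This gives (4), by Minkowski's inequality for the variance. Averaging over $i$ gives (3), and integrating along the geodesic once more gives (2). ∎

The next two lemmas use Assumption 4.

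**Lemma 7 (Lifts).** *Let $K$ be a closed Euclidean ball with centre $k_0$ and radius $s$. Let $g:K\to\mathcal M$ be $C^1$, with $\|\mathrm Dg\|\le3/2$ and $g(k_0)=R_a(w)$, where $\|w\|+3s<D$. There is a unique continuous $\psi:K\to\mathbb B_a(D)$ with $\psi(k_0)=w$ and $R_a\circ\psi=g$. It satisfies $\mathrm D\psi=\mathrm DR_a(\psi)^{-1}\mathrm Dg$ and is $3$-Lipschitz.*

*Proof.* On $\mathbb B_a(D)$, the map $R_a$ is a local diffeomorphism with $\|(\mathrm DR_a)^{-1}\|\le2$. Hence two continuous lifts on a connected set coincide if they agree at one point.

Along a unit-speed radius of $K$, the maximal lift has speed at most $3$. It stays in the compact ball of radius $\|w\|+3s$ and has a limit at the end of its interval. It therefore extends over the whole radius, which defines $\psi$.

Cover a lifted radius by finitely many neighbourhoods on which $R_a$ is invertible. The same local inverses lift all nearby radii. Thus $\psi$ is locally an inverse of $R_a$ composed with $g$, which proves continuity and the derivative formula. ∎

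For $\|w\|\le D/2$ and $x=R_a(w)$, let $\psi_{a,w}$ denote the lift of $R_x$ on $\mathbb B_x(D/10)$. When $D=\infty$, it is defined on every ball. The coordinates in Section 4 are $w_{t+1}=\psi_{a,w_t}(u_t)$.

The next lemma uses the classical fact that near-isometries nearly preserve midpoints (compare John, 1961).

**Lemma 8 (Opposite steps nearly cancel).** *Let $r\le s\le D/100$, $z\in\mathbb B_y(s)$, and let $u$ be a tangent vector of norm $r$ at $x=R_y(z)$. Then $a_\pm=\psi_{y,z}(\pm u)-z$ satisfy*
$$\|a_++a_-\|\le11r\sqrt{s/D}.$$

*Proof.* Put $e=s/D$ and $\psi=\psi_{y,z}$. The map $\psi$ sends $\mathbb B_x(r)$ into $K=\{z':\|z'-z\|\le3r\}\subseteq\mathbb B_y(4s)$. By Lemma 7, $R_y|_K$ has a lift $\chi:K\to\mathbb B_x(9r)$ through $R_x$ with $\chi(z)=0$. By uniqueness of lifts, $\chi\circ\psi$ is the identity on $\mathbb B_x(r)$.

On these domains, Assumption 4 gives
$$\|\mathrm D\psi\|\le\frac{1+e/2}{1-2e},\qquad\|\mathrm D\chi\|\le\frac{1+2e}{1-9e/2}.$$
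Both are at most $c=1+7e$. Hence $\|a_\pm\|\le cr$ and $\|a_+-a_-\|\ge2r/c$. By the parallelogram law,
$$\|a_++a_-\|^2\le4r^2(c^2-c^{-2})\le8r^2(c^2-1)\le116\,er^2.\qquad∎$$

## Appendix C. Proof for finite-sum setting

### C.1 Proof for main Theorem

We prove Theorem 1. Steps 1–3 hold for either value of $B$ and either definition of $\omega$, and Appendices D and E reuse them.

**Step 1: failures are rare.** Consider one run, ignoring for now the limit on epochs. Call iteration $t$ *sound* if the conclusions of Lemma 3 hold up to time $t$ and all its calls to $\mathsf{Mean}$, $\mathsf{Curv}$ and $\mathsf{Solve}$ meet their guarantees. Soundness is determined before the sign in that iteration is drawn.

An iteration makes at most $3+\log_2(L/\gamma)\le4L/\gamma$ such calls. Until something fails, the hypotheses of each call hold, so it fails with conditional probability at most $p$. An unsound iteration therefore occurs with probability at most
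$$2\mathscr T^2p+4\mathscr TLp/\gamma\le\vartheta^2/100.$$
As long as all iterations are sound, Lemma 9 below gives $\|g_t-\operatorname{grad}F(x_t)\|\le\epsilon/1000$, so Lemma 2 applies.

**Step 2: a run usually returns.** Let $t^*$ be the first iteration that is unsound or returns a point, with $t^*=\mathscr T$ if there is none. Among iterations $t<t^*$, let $\mathcal L$ be the total length of large-gradient steps and $N_s$ the number of saddle steps. Summing the conditional decreases in Lemma 2 gives
$$\frac{\epsilon}{5000}\mathbb E\mathcal L+\frac{\delta r^2}{5}\mathbb EN_s\le\Delta.\tag{5}$$

At most $\mathcal L/q$ large-gradient steps have length $q$. By Lemma 2(4), each shorter one is followed by a saddle step, unless it occurs at time $t^*-1$. Thus $t^*\le\mathcal L/q+2N_s+1$, and (5) gives $\mathbb Et^*\le2\cdot10^7N\le\mathscr T/10$.

Suppose $S_0>0$. The span between consecutive anchors is at least $S_0$, so $\ell+\omega rk\ge S_0/2$ or $r^2k\ge S_0^2/4$ on that interval. The number of epochs begun by time $t^*$ is therefore at most
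$$1+\frac{2(\mathcal L+\omega rN_s)}{S_0}+\frac{4r^2N_s}{S_0^2}.$$
By (5), its expectation is at most $\bar E$. If $S_0=0$, there are at most $\mathscr T=\bar E$ epochs.

By Markov's inequality, a run returns a correct point within both limits with probability at least $1-0.1-0.1-0.01>1/2$. So all runs are abandoned with probability at most $\vartheta/2$. By Step 1, some run returns an incorrect point with probability at most $\lceil\log_2(2/\vartheta)\rceil\vartheta^2/100\le\vartheta/2$.

**Step 3: cost of a run.** The function $C$ is nonincreasing, and $\mathsf{Track}$ queries only at iterates. By Lemmas 1 and 9, a run uses $\widetilde{\mathcal O}(N\sqrt{L/\gamma})=\widetilde{\mathcal O}(\mathscr R)$ retractions and $\widetilde{\mathcal O}(NC(\gamma)+B\bar E)$ queries.

If $S_0=0$, then $B\le\tau^2/\gamma^2$ and $B\le n^{3/4}B^{1/4}\le n^{3/4}\sqrt{\tau/\gamma}$. Hence $B\le C(\gamma)$, and the query count is $\widetilde{\mathcal O}(NC(\gamma))$.

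If $S_0>0$, put
$$X=\frac{\Delta\tau\sqrt B}{\epsilon^2},\qquad Y=\frac{\Delta\rho^2\tau^2}{\delta^5},\qquad W=\frac{\Delta\tau\sqrt B\,\omega}{\epsilon\delta r}.$$
Then $B\bar E=\widetilde{\mathcal O}\big(B+X+W+\Delta\tau^2/(\delta\epsilon^2)\big)$. The last term is at most $X$, because $\tau\le\delta\sqrt B$. The query count is therefore
$$\widetilde{\mathcal O}\big(NC(\gamma)+B+X+W\big).\tag{6}$$

**Step 4: absorbing the drift.** Since $\sqrt B\epsilon\le\tau D$, we have $\omega^3\le r\tau/(\sqrt B\epsilon)$. Hence
$$W\le\frac{\Delta\tau^{4/3}B^{1/3}}{\epsilon^{4/3}\delta r^{2/3}}=100X^{2/3}Y^{1/3}\le100(X+Y).\tag{7}$$

Now take $B=n$. If $S_0>0$, then $\mu,\delta\ge\tau/\sqrt n$, so $X$ and $Y$ equal the two terms with minima in Theorem 1.

It remains to bound $NC(\gamma)$, whatever the value of $S_0$. Its part $N\sqrt{L/\gamma}$ is at most $\mathscr R$. If $\gamma=\delta$, the remaining part is the last term of the theorem. If $\gamma=\mu$, use
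$$\min\{\kappa^2,n^{3/4}\sqrt\kappa\}\le(\kappa^2)^{1/3}(n^{3/4}\sqrt\kappa)^{2/3}=\sqrt n\,\kappa$$
with $\kappa=\tau/\mu$. The remaining part is then at most $N\min\{\sqrt n\kappa,n^{3/4}\sqrt\kappa\}$, which is the third term of the theorem. ∎

### C.2 Proof for key Lemmas

**Lemma 9 (Tracking).** *An epoch containing $m$ iterations spends $\widetilde{\mathcal O}(B+m)$ queries in $\mathsf{Track}$. If its calls to $\mathsf{Mean}$ up to time $t$ are accurate and the run has not been abandoned, then $\|g_t-\operatorname{grad}F(x_t)\|\le\epsilon/1000$.*

*Proof.* The error of $\hat\phi_t$ consists of the anchor error and one error for each nonzero binary digit of $t-t_0$. Its norm is at most $(2+\log_2\mathscr T)\varsigma=\epsilon/2000$. Since $\|\Pi_t^{-1}\|\le2$, the accuracy claim follows.

For a fixed $j$, the intervals $[t-2^j,t)$ used in the epoch are disjoint. They lie within an interval of span at most $S_0$. Since $S^2\le2(\ell+\omega rk)^2+2r^2k$, their squared spans sum to at most $2S_0^2$. There are $\mathcal O(\log\mathscr T)$ values of $j$, and $(c_1\tau S_0)^2\le B\epsilon^2$. Lemma 4 now gives the cost, including $\widetilde{\mathcal O}(B)$ for the anchor. ∎

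**Proof of Lemma 3 under Assumptions 2–4.** By (1), all steps have norm at most $D/1000$, and $\omega\le1/10$. Fix a time $t'<\mathscr T$ and an integer $1\le k\le\mathscr T$. Put $s=\min\{r\sqrt k,r/\omega\}$. Then
$$r\le s\le D/100,\qquad\sqrt{s/D}\le\omega,\qquad r^2/s\le r/\sqrt k+r\omega.$$

*Blocks.* For the analysis only, cut the trajectory after $t'$ into blocks. A block starting at $y=x_{j_0}$ has coordinates $z_{j_0}=0$ and $z_{j+1}=\psi_{y,z_j}(u_j)$. It is completed at the first $j$ with $\|z_j\|>s$, and the next block starts at $x_j$. All these coordinates have norm less than $D/10$.

Let $\varphi(z)=\sqrt{\|z\|^2+s^2}-s$. This function is $1$-Lipschitz and satisfies $\nabla^2\varphi\preceq I/s$. Moreover, $\varphi(z)\ge0.4\|z\|$ when $\|z\|\ge s$. Let $\Psi_t$ be the sum of $\varphi$ over the final coordinates of the completed blocks and the current coordinate of the open block. Thus $\Psi_{t'}=0$.

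*Growth of the potential.* A large-gradient step increases $\Psi$ by at most $3\|u_j\|$. By Lemma 8, the conditional mean increase in a saddle step is at most
$$\frac{\|a_++a_-\|}2+\frac{(3r)^2}{2s}\le10r\omega+\frac{4.5r}{\sqrt k}.$$
The actual increase differs from its conditional mean by at most $3r$.

Apply Lemma 5 to these differences over the first $k$ saddle steps from time $t'$, padding with zeros if there are fewer. With probability at least $1-2p$, every interval $[t',t)$ containing exactly $k$ saddle steps satisfies
$$\Psi_t\le3\ell+10\omega rk+4.5r\sqrt k+3r\sqrt{2k\log(1/p)}\le10\sqrt{\log(1/p)}\,S(t',t).$$
By a union bound, this holds for all $(t',k)$ with probability at least $1-2\mathscr T^2p$. We work on that event.

*Return to the anchor chart.* Let $t'<t$ lie in an epoch with anchor $a$, and suppose $\|w_j\|\le D/2$ for $t'\le j<t$. Within a block starting at $j_0$, we claim that $w_j=\psi_{a,w_{j_0}}(z_j)$. This holds at $j_0$. If it holds at $j$, then
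$$\theta\mapsto\psi_{a,w_{j_0}}\big(\psi_{y,z_j}(\theta u_j)\big)$$
lifts $\theta\mapsto R_{x_j}(\theta u_j)$ through $R_a$ starting from $w_j$. By uniqueness, it ends at $w_{j+1}$.

Hence $\|w_j-w_{j_0}\|\le3\|z_j\|$. Summing over blocks gives
$$\|w_t-w_{t'}\|\le3(2.5\Psi_t+s)\le c_1S(t',t).\tag{8}$$
If $[t',t)$ contains no saddle step, (8) follows directly from Lemma 7.

Taking $t'=t_0$ gives $\|w_t\|\le c_1S_0\le D/2$. By induction on $t$, the supposition holds throughout the epoch. Finally, $\phi_i(t)=\nabla\hat f_{i,a}(w_t)$, so (8) and Assumption 2(b) give the variance bound. ∎

**Proof of Lemma 2.** Part 1 follows from the accuracy of $g_t$ and the guarantee of $\mathsf{Curv}$.

Consider a signed step of length $s=\beta/(1000\rho)$, where $\beta\in\{\delta,\mu\}$. Averaging (2) over the sign gives a decrease of at least $\beta s^2/4-\rho s^3/6\ge\beta s^2/5$. This proves part 2. Since $\mu q=\epsilon/1000$, it also proves part 3 for signed steps.

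Otherwise $H\succeq-\mu I$, and each computed $u=u(\lambda)$ satisfies
$$\|(H+\lambda I)u+g_t\|\le\mu\|u\|,\qquad\lambda\ge4\mu.\tag{9}$$
If $\lambda\ge L$, this gives $\epsilon/2<\|g_t\|\le3\lambda\|u\|$. The search therefore stops with $\lambda\le4L$.

Write $u_t=\theta u$ with $0<\theta\le1$. By (9),
$$
\begin{aligned}
\langle g_t,u_t\rangle+\tfrac12\langle Hu_t,u_t\rangle
&\le-\theta(\lambda-\mu)\|u\|^2-\theta(1-\tfrac\theta2)\langle Hu,u\rangle\\
&\le-\theta(\lambda-2\mu)\|u\|^2\le-\tfrac{\epsilon}{500}\|u_t\|.
\end{aligned}
$$
In (2), the gradient error contributes at most $\epsilon\|u_t\|/1000$. The cubic term is at most $\rho q^2\|u_t\|=10^{-6}\epsilon\|u_t\|$. This proves part 3.

Now suppose $\|u_t\|<q$, so that $u_t=u$. Stopping at $\lambda=4\mu$ would force $\|u\|\ge q$, so $\lambda/2$ was tried and rejected. Let $u^*(\lambda)=-(H+\lambda I)^{-1}g_t$, whose norm decreases with $\lambda$. By (9), $\|u(\lambda)-u^*(\lambda)\|\le\|u(\lambda)\|/3$, and likewise at $\lambda/2$. Therefore
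$$\|u(\lambda)\|\le\tfrac32\|u^*(\lambda/2)\|\le2\|u(\lambda/2)\|,$$
and $\lambda\|u(\lambda)\|<4\epsilon/250$. Thus $\|g_t+Hu\|\le(\lambda+\mu)\|u\|\le\epsilon/50$, and (3) proves part 4. ∎

For Lemma 1, we first suppose that exact products $H_iv$ are available. A *round* multiplies one vector by a batch of the $H_i$.

**Lemma 10 (Linear solver).** *Let $\beta\le L$, $0\le\lambda\le4L$, $A=H+\lambda I\succeq\beta I$ and $\xi\in(0,1)$. There is a random linear operator $\mathcal Q$ such that*
$$\|A\mathcal Qb-b\|_{L^2}\le\xi\beta\|A^{-1}b\|\quad\text{for every }b.$$
*Applying it takes $\widetilde{\mathcal O}(\sqrt{L/\beta})$ rounds and $\widetilde{\mathcal O}(C(\beta)/\xi^2)$ products.*

*Proof.* **The accelerated iteration.** Let $M$ be symmetric with $\nu I\preceq M\preceq\Lambda I$. Put $\alpha=\sqrt{\nu/\Lambda}$ and $u^*=M^{-1}c$. Starting from $u_0=z_0=0$, iterate with errors $e_k$:
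$$
y_k=\frac{u_k+\alpha z_k}{1+\alpha},\qquad g_k=My_k-c+e_k,
$$
$$
u_{k+1}=y_k-\frac{g_k}\Lambda,\qquad z_{k+1}=(1-\alpha)z_k+\alpha y_k-\frac\alpha\nu g_k.\tag{10}
$$
Write $\|v\|_M^2=\langle Mv,v\rangle$ and $V_k=\|u_k-u^*\|_M^2+\nu\|z_k-u^*\|^2$. Then $V_0\le2\Lambda\|u^*\|^2$, and each of $u_k,y_k,z_k$ lies within $\sqrt{V_k/\nu}$ of $u^*$.

If $e_k=0$, then $V_{k+1}\le(1-\alpha)V_k$. To check this, translate $u^*$ to $0$ and put $\bar z=(1-\alpha)z_k+\alpha y_k$, so that $\alpha\bar z=y_k-(1-\alpha)u_k$. We have
$$\|u_{k+1}\|_M^2\le\|y_k\|_M^2-\|g_k\|^2/\Lambda,$$
$$\nu\|z_{k+1}\|^2\le(1-\alpha)\nu\|z_k\|^2+\alpha\|y_k\|_M^2-2\langle My_k,\alpha\bar z\rangle+\|g_k\|^2/\Lambda.$$
The right sides sum to $(1-\alpha)\big(V_k-\|u_k-y_k\|_M^2\big)$.

The quantity $V_k$ is a squared Euclidean norm of the error pair $(u_k-u^*,z_k-u^*)$. A nonzero $e_k$ shifts the next pair by a vector of squared norm at most $2\|e_k\|^2/\Lambda$.

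**The sampled solver.** Let $M$ be a shift of $H$ and put $\zeta=\xi/8$. Estimate each $My_k$ from a fresh batch of size $m=\lceil4\alpha\tau^2/(\zeta\nu)^2\rceil$. Then $e_k$ has conditional mean zero and conditional second moment at most $\tau^2\|y_k\|^2/m$. With $U=\nu\|u^*\|^2$, we have $\|y_k\|^2\le2(V_k+U)/\nu$. Hence
$$\mathbb EV_{k+1}\le(1-\alpha)\mathbb EV_k+\zeta^2\alpha(\mathbb EV_k+U).$$
It follows that $\mathbb EV_k\le3\zeta^2U$ for all $k\ge K:=\lceil\frac2\alpha\log\frac2{\alpha^2\zeta^2}\rceil$.

Output $\bar y=K^{-1}\sum_{k=K}^{2K-1}y_k$. By (10),
$$M\bar y-c=\frac\nu{\alpha K}(z_K-z_{2K})+\frac\nu K\sum_{k=K}^{2K-1}(y_k-z_k)-\frac1K\sum_{k=K}^{2K-1}e_k.$$
Since $\alpha K\ge1$, the first two terms each have $L^2$ norm at most $2\sqrt3\,\zeta\nu\|u^*\|$. The $e_k$ are orthogonal in $L^2$, so the third has norm at most $2\tau\|u^*\|/\sqrt{mK}\le\zeta\nu\|u^*\|$. Thus
$$\|M\bar y-c\|_{L^2}\le\xi\nu\|M^{-1}c\|.\tag{11}$$
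This takes $\widetilde{\mathcal O}(1/\alpha)$ rounds and $\widetilde{\mathcal O}(1/\alpha+\tau^2/(\xi\nu)^2)$ products.

Put $\nu_0=\tau/\sqrt n$, which is zero online. There are three cases.

**Case $\nu_0\le\beta$.** Apply (11) with $M=A$, $\nu=\beta$ and $\Lambda=5L$. Here $\tau^2/\beta^2$ attains the minimum in $C(\beta)$.

**Case $\nu_0>\beta$ and $\nu_0\ge L$.** Do the same with full batches, so that $e_k=0$. The cost is $\widetilde{\mathcal O}(n\sqrt{L/\beta})$, and $n\sqrt{L/\beta}\le n^{3/4}\sqrt{\tau/\beta}\le C(\beta)$.

**Case $\beta<\nu_0<L$.** Let $A_0=A+\nu_0I$, whose spectrum lies in $[\nu_0,6L]$. By (11) with $\xi=1/2$, solving for a correction to an exactly computed residual halves its $L^2$ norm.

Put $\kappa=L/\beta$ and $\xi'=\xi/(10\kappa)^3$. Logarithmically many corrections give a random linear operator $\mathcal Q'$ with $\|A_0\mathcal Q'c-c\|_{L^2}\le\xi'\|c\|$. Applying it takes $\widetilde{\mathcal O}(\sqrt{L/\nu_0})$ rounds and $\widetilde{\mathcal O}(n+\sqrt{L/\nu_0})$ products.

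The vector $u^*=A^{-1}b$ solves $(I-\nu_0A_0^{-1})u=A_0^{-1}b$. This system has spectrum in $[\alpha^2,1]$, where $\alpha^2=\beta/(2\nu_0)\ge1/(2\kappa)$. Run (10) on it with
$$g_k=y_k-\mathcal Q_k'(\nu_0y_k+b),$$
using independent copies $\mathcal Q'_k$. Since $\nu_0u^*+b=A_0u^*$,
$$\|e_k\|_{L^2}\le\xi'\big(\|y_k-u^*\|_{L^2}+6\kappa\|u^*\|\big).$$
By Minkowski's inequality, $Z_k=(\mathbb EV_k)^{1/2}$ satisfies
$$Z_{k+1}\le(1-\tfrac\alpha2)Z_k+\sqrt2\,\xi'\big(Z_k/\alpha+6\kappa\|u^*\|\big)\le(1-\tfrac\alpha4)Z_k+9\kappa\xi'\|u^*\|.$$
Therefore $Z_k\le\big(\sqrt2(1-\alpha/4)^k+36\kappa\xi'/\alpha\big)\|u^*\|$. After $\widetilde{\mathcal O}(1/\alpha)$ steps,
$$\|Au_k-b\|_{L^2}\le5LZ_k/\alpha\le\xi\beta\|u^*\|.$$
The totals are $\widetilde{\mathcal O}(\sqrt{L/\beta})$ rounds and $\widetilde{\mathcal O}(n\sqrt{\nu_0/\beta}+\sqrt{L/\beta})=\widetilde{\mathcal O}(C(\beta))$ products.

In every case, the schedule does not depend on $b$, and all operations are linear once the indices are drawn. ∎

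**Proof of Lemma 1.** Both routines generate candidates and then check them.

*Checking.* For a unit vector $v$ and $h\le\min\{D,\beta/(10\rho')\}$, apply Lemma 4 to $G_i(hv)/h$ with accuracy $\beta/20$. Average all $n$ components instead if that is cheaper. By (4), this estimates $Hv$ within $\beta/10$. It takes one retraction and $\widetilde{\mathcal O}(\min\{n,1+\tau^2/\beta^2\})=\widetilde{\mathcal O}(C(\beta))$ queries. Each routine makes polylogarithmically many checks, so we can make all of them accurate with probability at least $1-p/2$.

*The routine $\mathsf{Solve}$.* Draw $u=\mathcal Qb$ from Lemma 10 with $\xi=1/10$. With probability at least $3/4$, we have $\|Au-b\|\le\beta\|A^{-1}b\|/5$. In that case $\|u\|\ge\frac45\|A^{-1}b\|$, so $\|Au-b\|\le\beta\|u\|/4$.

Accept a candidate if its estimated residual is at most $\beta\|u\|/2$. With accurate checks, a good candidate is accepted, and every accepted candidate meets the guarantee. Give up after $\mathcal O(\log(1/p))$ trials.

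*The routine $\mathsf{Curv}$.* Run stages $\theta=2^j\beta$ for $j=\lceil\log_2(L/\beta)\rceil,\dots,1$. The invariant at the start of a stage is $H\succeq-\theta I$, which holds initially. Put
$$A=H+2\theta I,\qquad K=\lceil100\log(80\sqrt d)\rceil,\qquad\xi=1/(1000K).$$
A trial draws a standard Gaussian vector $v_0$ and computes $v_k=\mathcal Q_kv_{k-1}$ for $k\le K$, with independent operators from Lemma 10. Return a normalized $v_k$ if its estimated Rayleigh quotient for $H$ is at most $-0.4\theta$. Accurate checks err by at most $\theta/20$, so its true quotient is at most $-0.35\theta\le-\beta/2$.

Suppose $\lambda_{\min}(H)<-\theta/2$. Then $\lambda_1=\lambda_{\min}(A)$ lies in $[\theta,1.5\theta)$. Let $\bar v$ be a corresponding unit eigenvector, and put
$$\varepsilon_k=\|\lambda_1^k\mathcal Q_k\cdots\mathcal Q_1\bar v-\bar v\|_{L^2}.$$
Since $\|\lambda_1A^{-1}\|=1$ and $\|\lambda_1(\mathcal Q_k-A^{-1})b\|_{L^2}\le\xi\|b\|$, we have $\varepsilon_k\le\varepsilon_{k-1}+\xi(1+\varepsilon_{k-1})$. Hence $\varepsilon_K\le0.002$.

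Let $M=\mathcal Q_K\cdots\mathcal Q_1$, which is independent of $v_0$. Each of the following events has probability at least $0.9$:

- $\|M\|\ge\lambda_1^{-K}/2$, by the bound on $\varepsilon_K$;
- $\|Mv_0\|\ge\|M\|/10$, by projecting $v_0$ on a top right singular vector of $M$;
- $\|v_0\|\le4\sqrt d$, by Markov's inequality;
- $\|Av_k-v_{k-1}\|\le0.01\|v_{k-1}\|$ for all $k$, since the failure probability is at most $10^4K\xi^2$.

On their intersection, $\|v_K\|/\|v_0\|\ge(e^{0.01}\lambda_1)^{-K}$. Some $k$ therefore has $\|v_{k-1}\|\le e^{0.01}\lambda_1\|v_k\|$, which gives $\|Av_k\|\le1.54\theta\|v_k\|$. The Rayleigh quotient of $v_k$ for $H$ is then at most $-0.46\theta$, and it passes the check.

A trial thus succeeds with probability at least $0.6$. If $\mathcal O(\log(L/(\beta p)))$ trials find nothing, conclude that $H\succeq-(\theta/2)I$ and go to the next stage. A union bound over stages limits the probability of missing a good candidate to $p/2$. After the last stage, report $H\succeq-\beta I$.

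*Using gradients only.* Replace each product $H_iv$ by $(\|v\|/h)\,G_i(hv/\|v\|)$, and by zero if $v=0$. A product now costs two queries, and a round costs one retraction. By (4), each product changes by at most $\rho'h\|v\|/2$.

Couple each trial with the exact trial that uses the same randomness. A trial consists of a fixed number of linear operations, and $\|H_i\|\le L'$. By induction over these operations, for $h\le1$ each candidate changes by at most $C_0h$ times the norm of the input. The constant $C_0$ is computable from the parameters.

The good candidates above satisfy $\|u\|\ge\|b\|/(6L)$ and $\|v_k\|\ge(6L)^{-k}\|v_0\|$. We can therefore fix $h>0$ in advance so that their perturbed versions have residual at most $0.4\beta\|u\|$ and Rayleigh quotient at most $-0.45\theta$, respectively. They still pass the checks, and the value of $h$ affects neither count. ∎

## Appendix D. Proof for online setting

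**Proof of Theorem 2.** Here $B=\sigma^2/\epsilon^2\ge1$ and $\sqrt B\epsilon=\sigma\le\tau D$. By Assumption 5 and Lemma 4, an anchor costs $\widetilde{\mathcal O}(B)$ queries. Only the first case of Lemma 10 occurs, so no full batch is needed, and $C(\beta)=\sqrt{L/\beta}+\tau^2/\beta^2$.

Steps 1–3 of Appendix C.1 and inequality (7) apply unchanged. They give the success probability, the retraction count and the query bound $\widetilde{\mathcal O}(NC(\gamma)+B+X+Y)$. Finally,
$$X=\frac{\Delta\tau\sigma}{\epsilon^3},\qquad NC(\gamma)+Y\le\mathscr R+\frac{2\Delta\rho^2\tau^2}{\gamma^5}.\qquad∎$$

## Appendix E. Proof for curvature-free setting

### E.1 Proof for main Theorem

**Proof of Theorem 3.** Lemmas 1, 2 and 10 use only Lemma 6 and the bounds on $\|H\|$ and $\|H_i\|$. Lemma 9 holds because $\Pi_t$ is an isometry. Lemma 3 is proved below. Hence Steps 1–3 of Appendix C.1 apply.

With $\omega=\rho r/\tau$, the drift term in (6) is $W=\Delta\rho\sqrt B/(\epsilon\delta)$. The other terms are bounded as before. The term $W$ occurs only when $S_0>0$, and then the stated bounds already dominate $B+X+Y$. The last claim follows from
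$$\frac{\sqrt B}{\epsilon\delta}=B^{1/4}\Big(\frac{\sqrt B}{\epsilon^2}\Big)^{1/2}\Big(\frac1{\delta^4}\Big)^{1/4}\le B+\frac{\sqrt B}{\epsilon^2}+\frac1{\delta^4}.\qquad∎$$

### E.2 Proof for key Lemma

**Proof of Lemma 3 under Assumption 6.** Let $\Xi_t$ be the function that maps $i$ to $\operatorname{grad}f_i(x_t)-\operatorname{grad}F(x_t)$, transported back to $x_0$ along the trajectory. Regard $\Xi_t$ as an element of the Hilbert space of square-integrable $T_{x_0}\mathcal M$-valued functions of $i$. Parallel transport is isometric, so within an epoch
$$\operatorname{Var}\big(\phi_i(t)-\phi_i(t')\big)=\|\Xi_t-\Xi_{t'}\|^2.$$

Up to an isometry determined before step $j$, the increment $\Xi_{j+1}-\Xi_j$ is the function $i\mapsto G_i(u_j)-\mathbb E_iG_i(u_j)$. By (4), its norm is at most $\tau\|u_j\|$. It also lies within $\rho\|u_j\|^2$ of $i\mapsto(H_i-H)u_j$, which is odd in $u_j$.

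For a saddle step, the conditional mean increment therefore has norm at most $\rho r^2=\tau\omega r$. The centred increment is plus or minus half the difference of the two possible increments, so its norm is at most $\tau r$.

Apply Lemma 5 to the first $k$ saddle steps from time $t'$, padding with zeros, and take a union bound over $(t',k)$. With probability at least $1-2\mathscr T^2p$, all $t'<t$ satisfy
$$\|\Xi_t-\Xi_{t'}\|\le\tau\Big(\ell+\omega rk+r\sqrt{2k\log(1/p)}\Big)\le c_1\tau S(t',t).\qquad∎$$
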